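# The time-arrow in long-horizon estimation of full-rank stochastic processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regular multivariate stationary process of full rank forgets both its remote past and its remote future. We determine how different the two rates of forgetting can be. Let $p_{\rm f}(h)$ and $p_{\rm b}(h)$ be the variances of the best linear estimates of the present from the past and from the future at distance $h$. Suppose that $p_{\rm f}(h)=O(e^{-A(h)})$, where $A$ increases to infinity and $A(h)/h^\beta$ is nonincreasing for some $\beta<1$. If the spectral density is bounded, then $\int p_{\rm b}\,dA<\infty$. When $\int A(h)h^{-3/2}dh$ converges, this is the only restriction on the size of $p_{\rm b}$, already in dimension two. In particular, memory may fade faster than every power of $h$ in one time-direction and logarithmically in the other. When the integral diverges and $A$ is convex in $\log h$, the backward rate is again $e^{-A(h)}$, up to a power of $h$. For power-law rates we obtain the sharp restriction without assuming a bounded spectral density.

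## I. Introduction

A scalar stationary process is estimated equally well from its past and from its future. For a vector-valued process with spectral density $\Phi$, the one-step prediction and postdiction error covariances $\Omega_{\rm f}$ and $\Omega_{\rm b}$ differ in general. What remains of the symmetry is the Wiener–Masani formula [2],
$$\det\Omega_{\rm f}=\det\Omega_{\rm b}=\exp\Big\{\frac1{2\pi}\int_{-\pi}^{\pi}\log\det\Phi(\theta)\,d\theta\Big\}.\tag{1}$$
We denote the common value by $\det\Omega$.

Chen, Karlsson and Georgiou [1] examined the case $\det\Omega=0$, in which a process may be regular in one time-direction and deterministic in the other (see also [3, Section 4.5]). They characterized the rank-one processes that behave in this way. They also called for a better understanding of how this dichotomy emerges as a spectrum loses coercivity.

When $\det\Omega>0$, the process is regular in both directions. We ask whether the dichotomy then survives as a difference of *rates*: can a process of full rank have a short memory forward and a long memory backward?

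Let $\hat\xi_{0|\le -h}$ and $\hat\xi_{0|\ge h}$ be the best linear estimates of $\xi_0$ from $\{\xi_k:k\le -h\}$ and from $\{\xi_k:k\ge h\}$. Put
$$p_{\rm f}(h)=\mathbb E|\hat\xi_{0|\le -h}|^2,\qquad p_{\rm b}(h)=\mathbb E|\hat\xi_{0|\ge h}|^2,\qquad h\ge1 .$$
For scalar processes the two functions coincide. If $\Phi$ and $\Phi^{-1}$ are bounded, both are comparable to the sum of the squared covariances at lags $k\ge h$. Neither case shows a time-arrow in the rates.

In general, reversing time can replace the rate $e^{-A(h)}$ by roughly $1/A(h)$. This possibility ends abruptly near the rate $e^{-\sqrt h}$. The table lists consequences of our results for full-rank processes of any finite dimension.

| $p_{\rm f}(h)$ is at most of order | Consequence for $p_{\rm b}$ |
|---|---|
| $h^{-\alpha}$, $0<\alpha<1$ | $\sum_h p_{\rm b}(h)^{1/\alpha}/h<\infty$ |
| $h^{-\alpha}$, $\alpha>1$ | $\sum_h p_{\rm b}(h)/h<\infty$ |
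| $e^{-h^\gamma}$, $0<\gamma<1/2$ | $\sum_h h^{\gamma-1}p_{\rm b}(h)<\infty$ |
| $e^{-h^\gamma}$, $1/2\le\gamma<1$ | $p_{\rm b}(h)=O(h^Ce^{-h^\gamma})$ for some $C$ |

The first three rows are sharp. Every nonincreasing function with the stated summability lies below $p_{\rm b}$ for some bivariate full-rank process with the stated forward rate.

In analytic terms, we compare the smoothness of the left and right outer factors of $\Phi$. Inoue, Kasahara and Pourahmadi [4] relate these factors through a unitary phase function and derive asymptotics for fractional ARIMA models. The closest quantitative work known to us concerns the continuity of spectral factorization, by Barclay [5] and by Ephremidze, Shargorodsky and Spitkovsky [6]. In [6], a logarithmic loss is found in the matrix case and is exhibited by spectra that are nearly singular on a short arc. Our construction uses such arcs too. The estimates of [6] compare the factors of two nearby spectra, and their rates depend on the integrability of $\log\det\Phi$ beyond $L_1$. We compare the two factors of a single spectrum, assume no further integrability, and obtain matching upper and lower bounds. The threshold $e^{-\sqrt h}$ comes from the uniqueness theorem of Carleson, Rodríguez-Salinas and Korenblum [7]–[9].

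Section II collects the background. Section III isolates the mechanism in a moving-average process, and Section IV repeats it at infinitely many time scales. Section V shows that the resulting processes are extremal and states the main theorem. The longer proofs are in the Appendix.

We write $\int_{\mathbb T}$ for the mean over the unit circle, and $H_2$, $H_\infty$ for the Hardy spaces. For a matrix $X$, $|X|$ is the Frobenius norm and $|X|_{\rm op}$ is the operator norm. We put $\|X\|_2^2=\int_{\mathbb T}|X|^2$. The letters $c$ and $C$ denote positive constants that may change from line to line. As in [1], multiplication by $z=e^{i\theta}$ is the unit delay.

## II. Preliminaries

All processes are zero-mean and second-order stationary. An $n$-dimensional process has *full rank* if it has a spectral density $\Phi$ and $\log\det\Phi$ is integrable. Such a process has forward and backward Wold representations [2], [10],
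$$\xi_k=\sum_{\ell\ge0}G_\ell w_{k-\ell}=\sum_{\ell\ge0}\tilde G_\ell\tilde w_{k+\ell},$$
with normalized $n$-dimensional innovations $w$ and $\tilde w$. The function $G(z)=\sum G_\ell z^\ell$ has entries in $H_2$. It satisfies $\Phi=GG^*$ on $\mathbb T$ and $|\det G_0|^2=\det\Omega$. For real $h\ge1$,
$$p_{\rm f}(h)=\sum_{\ell\ge h}|G_\ell|^2,\qquad p_{\rm b}(h)=\sum_{\ell\ge h}|\tilde G_\ell|^2 .$$
For any other causal white-noise representation of $\xi$, the corresponding tail sum is an upper bound for $p_{\rm f}(h)$. Indeed, the past of $\xi$ lies in the past of the noise.

We need one uniqueness theorem. It goes back to [7], [8], and we use the form given in [9].

**Theorem 1.** *Let $M_0,M_1,\ldots$ be positive and let $T(r)=\sup_{k\ge0}r^k/M_k$. Suppose that $\int_1^\infty r^{-3/2}\log T(r)\,dr=\infty$. Let $f$ be analytic in the unit disc, with $|f^{(k)}|\le M_k$ there for all $k\ge0$. If $f$ and all its derivatives vanish at a point of $\mathbb T$, then $f\equiv0$.*

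Rates of decay are described as follows.

**Definition 2.** A *weight* is a continuous, nondecreasing, unbounded function $A:[1,\infty)\to(0,\infty)$ such that $A(h)/h^\beta$ is nonincreasing for some $\beta\in(0,1)$. A process has *forward rate $A$* if, for some $K$,
$$\mathbb E|\xi_0|^2\le K\quad\text{and}\quad p_{\rm f}(h)\le Ke^{-A(h)}\quad(h\ge1).\tag{2}$$

Examples of weights are $\alpha(2+\log h)$ with $\alpha>0$, $(4+\log h)^2$, and $h^\gamma$ with $0<\gamma<1$. We often use that $A(h)/h$ is nonincreasing. Note also that
$$\int_1^\infty p_{\rm b}\,dA=\sum_{\ell\ge1}\big(A(\ell)-A(1)\big)|\tilde G_\ell|^2 .$$
Hence finiteness of this integral implies $p_{\rm b}(h)=o(1/A(h))$.

## III. Forward and backward memory of a moving-average process

Let $w$ and $w'$ be independent real Gaussian white noises of unit variance. For an integer $L\ge1$ and $0<\delta<1$, let $\xi_k=(x_k,y_k)^T$, where
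$$x_k=\delta w_{k-L}+\delta w'_k,\qquad y_k=w_k .$$
This is a full-rank relative of the example in [1, Section III], and $\det\Omega=\delta^2$.

Let $1\le h\le L$. The past at distance $h$ reveals only the term $\delta w_{-L}$ of $x_0$. The future contains $x_L/\delta=w_0+w'_L$, which accounts for half the variance of $y_0$. Hence
$$p_{\rm f}(h)=\delta^2,\qquad p_{\rm b}(h)=\tfrac12\qquad(1\le h\le L),$$
and both vanish for $h>L$. A faint echo contributes little to the variance of $x$, but it is informative about its source if the accompanying noise is equally faint.

The cost of making the noise faint appears in (1), and it is only logarithmic in $\delta$. Given a weight, take $\delta^2=e^{-A(L)}$. Then (2) holds with $K=3$, we have $\operatorname{tr}\Phi\le3$, and
$$\int_1^\infty p_{\rm b}\,dA=\frac12\log\frac1{\det\Omega}-\frac12A(1).\tag{3}$$

## IV. A full-rank process with short forward and long backward memory

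We now superpose infinitely many echoes. To keep $\det\Omega$ positive, we lower the noise to the level of each echo only on a narrow frequency band.

Let $A$ be a weight with
$$\int_1^\infty A(h)\,h^{-3/2}\,dh<\infty,\tag{4}$$
and let $q:[1,\infty)\to[0,1]$ be nonincreasing with $\int_1^\infty q\,dA<\infty$. Put $t_j=4^j$, and let $L_j$ be the least of the numbers $1,2,4,\ldots$ with $A(L_j)\ge t_j$. For large $j$,
$$t_j\le A(L_j)\le2t_j,\qquad L_{j+1}\ge2L_j .$$
The $j$th echo has delay $L_j$. Its amplitude and bandwidth are
$$\delta_j=e^{-t_j},\qquad \omega_j=q(L_{j-3})+4L_j^{-1/2}+\delta_j .$$

Since $A(L_j)-A(L_{j-1})\ge t_j/2$, we have
$$t_jq(L_j)\le2\int_{L_{j-1}}^{L_j}q\,dA .$$
Also, $t_jL_j^{-1/2}\le C\int_{L_j}^{2L_j}A(h)h^{-3/2}dh$. Therefore $\sum t_j\omega_j<\infty$. Fix $J\ge3$ so large that the preceding inequalities hold for $j\ge J-3$ and
$$\eta:=\sum_{j\ge J}t_j\omega_j\le\frac1{320}.$$
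In particular, $t_jL_j^{-1/2}\le\eta/4$ for $j\ge J$.

Define
$$g(z)=\sum_{j\ge J}\delta_jz^{L_j},\qquad v(z)=\exp\Big(-8\sum_{j\ge J}\frac{t_j\omega_j}{\omega_j+1-z}\Big).$$
Let $u\in H_2$ have real coefficients, with $|u|$ bounded away from zero on $\mathbb T$. The main case is $u=1$. Our process is
$$x_k=g(z)y_k+v(z)w'_k,\qquad y_k=u(z)w_k .\tag{5}$$
The echoes decay at the required rate, since
$$\sum_{j:\,L_j\ge h}\delta_j\le2e^{-A(h)/2}.\tag{6}$$
The first lemma below says that the noise filter does too. The second supplies the filters with which we listen to the echoes.

**Lemma 3.** *The function $v=\sum v_kz^k$ extends continuously to the closed disc, satisfies $|v|\le1$, and vanishes only at $z=1$. Moreover:*

1. *$\int_{\mathbb T}\log|v|\ge-8\eta$;*
2. *$|v(e^{i\theta})|\le\delta_j^5$ for $|\theta|\le\omega_j/2$ and $j\ge J$;*
3. *$\sum_{k\ge h}|v_k|^2\le Ce^{-A(h)}$ for $h\ge1$.*

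**Lemma 4.** *For each $j\ge J$ there is an even trigonometric polynomial $F_j$ of degree at most $L_j/4$, with $0\le F_j\le1$, such that $F_j\ge1/2$ for $|\theta|\le\omega_j/6$ and $F_j\le\delta_j^2$ for $\omega_j/2\le|\theta|\le\pi$.*

Both lemmas are proved in Appendix A.

**Proposition 5.** *The process (5) has full rank, and*
$$p_{\rm b}(h)\ge c\int_{|\theta|\le q(h)/6}|u(e^{i\theta})|^2d\theta\qquad(h\ge1).\tag{7}$$
*If $u=1$, it has forward rate $A$, and its spectral density is continuous and singular only at $\theta=0$.*

*Proof.* The transfer function is $\begin{pmatrix}gu&v\\u&0\end{pmatrix}$, so $\det\Phi=|uv|^2$. All claims other than (7) follow from (6) and Lemma 3.

Fix $j\ge J$ and let
$$Z=\delta_j^{-1}F_j(z)\Big(x_{L_j}-\sum_{J\le i<j}\delta_i\,y_{L_j-L_i}\Big).$$
This variable uses only samples at times at least $L_j-L_j/2-L_j/4=L_j/4$. By (5),
$$Z=F_j(1+R)\,y_0+\delta_j^{-1}F_jv\,w'_{L_j},\qquad R=\sum_{i>j}\frac{\delta_i}{\delta_j}z^{L_i-L_j}.$$
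On $\mathbb T$ we have $|R|\le1/2$. Lemmas 3 and 4 give $|F_jv|\le\delta_j^2$ there.

Put $I_j=\int_{\mathbb T}F_j|u|^2$, so that $I_j\ge c\omega_j\ge c\delta_j^2$. Then
$$|\mathbb E\,Z\bar y_0|\ge\tfrac12I_j,\qquad \mathbb E|Z|^2\le\tfrac94I_j+\delta_j^2\le CI_j .$$
Projecting $y_0$ onto $Z$ gives
$$p_{\rm b}(L_j/4)\ge cI_j\ge c\int_{|\theta|\le\omega_j/6}|u|^2d\theta .$$
If $L_{j-1}/4\le h\le L_j/4$, then $h\ge L_{j-3}$, so $q(h)\le\omega_j$. Since $p_{\rm b}$ is nonincreasing, (7) follows for $h\ge L_J/4$. For smaller $h$, use $p_{\rm b}(h)\ge p_{\rm b}(L_J/4)>0$ and decrease $c$. ∎

For example, take $A(h)=(4+\log h)^2$, $q(h)=(4+\log h)^{-3}$ and $u=1$. We obtain a real bivariate Gaussian process of full rank, with an infinitely differentiable spectral density, for which
$$p_{\rm f}(h)\le Ce^{-(\log h)^2},\qquad p_{\rm b}(h)\ge\frac{c}{(4+\log h)^3}.\tag{8}$$

## V. Characterization of the backward memory

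In Section IV, the backward memory at horizon $h$ comes from the power in a band of width $q(h)$, where $\int q\,dA<\infty$. We now show that no full-rank process can do better. The largest power in a frequency set of relative size $b$ is
$$\Lambda(b)=\sup\Big\{\int_{\mathbb T}\chi\operatorname{tr}\Phi:\ 0\le\chi\le1,\ \int_{\mathbb T}\chi\le b\Big\}.$$

**Theorem 6.** *Let $A$ be a weight, and let $\xi$ be an $n$-dimensional process of full rank satisfying (2). Let $j_0$ be the least positive integer with $2^{j_0+2}\ge A(1)$. For $j\ge j_0$, choose a real $N_j\ge1$ with $A(N_j)=2^{j+2}$. Then there are $b_j\in[0,1]$ such that*
$$p_{\rm b}(2N_j)\le9p_{\rm f}(N_j)+8\Lambda(b_j),\qquad \sum_{j\ge j_0}2^jb_j\le C\Big(1+\log^+\frac1{\det\Omega}\Big).$$
*The constant $C$ depends only on $n$, $A$ and $K$.*

The proof does not compute the backward spectral factor. It uses the following lemma, a variant of the minimum-delay property of outer functions [11]. Write $S_N=\sum_{\ell<N}G_\ell z^\ell$.

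**Lemma 7.** *Let $\xi$ have full rank and let $N\ge1$. Suppose that a scalar function $\phi\in H_\infty$ satisfies*
$$|\phi|\,\big(1+|G^{-1}(G-S_N)|_{\rm op}\big)\le1\quad\text{a.e. on }\mathbb T .$$
*Then $p_{\rm b}(2N)\le9p_{\rm f}(N)+8\Lambda(b)$, where $b=\int_{\mathbb T}\big(1-|\phi(e^{-1/N}z)|\big)$.*

*Proof.* The matrix $Q=\bar\phi\,G^{-1}S_N$ is a contraction a.e., and $GQ=\bar\phi S_N$. A finite estimator $\sum_{k\ge2N}\Gamma_k\xi_k$ has mean-square error $\|G-Y\|_2^2$, where $Y=\sum\Gamma_kz^{-k}G$. All frequencies of $YQ$ are below $-N$.

Let $\sigma=\sum_{k<N}(1-k/N)\phi_kz^k$ be the Fejér mean of $\phi=\sum\phi_kz^k$. The Fejér kernel is nonnegative for real $N$ as well, so $|\sigma|\le1$. The function $\bar\sigma S_N$ has no frequencies below $-N$. Thus the part of $\bar\phi S_N$ at those frequencies has norm at most $\|(\phi-\sigma)S_N\|_2$, and
$$\|G-Y\|_2^2\ge\|\bar\phi S_N-YQ\|_2^2\ge\|\phi S_N\|_2^2-\|(\phi-\sigma)S_N\|_2^2 .$$
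Take the infimum over $Y$ and subtract it from $\|G\|_2^2=p_{\rm f}(N)+\|S_N\|_2^2$. This gives
$$p_{\rm b}(2N)\le p_{\rm f}(N)+\int_{\mathbb T}\psi|S_N|^2,\qquad \psi=1-|\phi|^2+|\phi-\sigma|^2\in[0,4].$$

Put $r=e^{-1/N}$. Since $\min(1,x)^2\le2(1-e^{-2x})$ for $x\ge0$,
$$\int_{\mathbb T}\psi=1-\sum|\phi_k|^2+\sum\min(1,k/N)^2|\phi_k|^2\le2\Big(1-\sum r^{2k}|\phi_k|^2\Big)\le4b .$$
Now use $|S_N|^2\le2\operatorname{tr}\Phi+2|G-S_N|^2$, and take $\chi=\psi/4$ in the definition of $\Lambda$. ∎

Theorem 6 is proved in Appendix B. We choose $\phi$ so that $2^jb_j$ is controlled by increments of a regularized version of the integral in (1). These increments telescope.

Our main result combines the upper and lower bounds and describes what happens when (4) fails.

**Theorem 8.** *Let $A$ be a weight.*

*(a) Every $n$-dimensional process of full rank that has a bounded spectral density and satisfies (2) obeys*
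$$\int_1^\infty p_{\rm b}\,dA\le C\Big(1+\log^+\frac1{\det\Omega}\Big),\tag{9}$$
*where $C$ depends only on $n$, $A$, $K$ and $\|\operatorname{tr}\Phi\|_\infty$.*

*(b) Suppose that (4) holds. For a nonincreasing $q:[1,\infty)\to[0,\infty)$, the following are equivalent:*

- *$\int_1^\infty q\,dA<\infty$;*
- *some process of full rank, with bounded spectral density and forward rate $A$, has $p_{\rm b}(h)\ge q(h)$ for all $h\ge1$.*

*The process can be taken real, Gaussian and bivariate, with a continuous spectral density that is singular at just one frequency.*

*(c) Suppose that (4) fails and that $A(e^t)$ is convex in $t$. For every process of full rank and forward rate $A$, the function $\det G$ has a finite number $m$ of zeros on $\mathbb T$, counted with multiplicity, and*
$$p_{\rm b}(h)=O\big(h^{2m+1}e^{-A(h)}\big).$$

The proof is in Appendix C. By (3), the dependence on $\det\Omega$ in (9) has the right order.

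The spectral density is automatically bounded when $p_{\rm f}(h)=O(h^{-\alpha})$ with $\alpha>1$, since then $\sum|G_\ell|<\infty$. For $\alpha\le1$ it may be unbounded, and the restriction on $p_{\rm b}$ is then weaker. Put $\Lambda_\alpha(0)=0$ and, for $0<b\le1$,
$$\Lambda_\alpha(b)=\begin{cases}b^\alpha,&0<\alpha<1,\\ b\log^2(e^4/b),&\alpha=1,\\ b,&\alpha>1.\end{cases}$$

**Corollary 9.** *Let $\alpha>0$, and let $q:[1,\infty)\to[0,1]$ be nonincreasing. There is a process of full rank with $p_{\rm f}(h)=O(h^{-\alpha})$ and $p_{\rm b}(h)\ge\Lambda_\alpha(q(h))$ for all $h\ge1$ if and only if $\int_1^\infty q(h)\,dh/h<\infty$. The process can be taken bivariate.*

The proof is in Appendix D. At $\alpha=1$, the extremal process is (5) with $u$ equal to the harmonic filter of [1, Section IV].

## VI. Concluding remarks

Full rank cannot be dropped from parts (a) and (c) of Theorem 8. The function $e^z$ is cyclic for the backward shift [12], so the process $(e^zw_k,\,w_k)^T$ is backward deterministic by [1, Section V]. Its $p_{\rm f}$ decays faster than exponentially, while $p_{\rm b}$ is constant. Inequality (9) limits how quickly full-rank processes can approach such behavior: the backward memory $\int p_{\rm b}\,dA$ grows at most like $\log(1/\det\Omega)$.

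Example (8) also bears on spectral factorization. A scalar outer function with Hölder continuous modulus is Hölder continuous, with half the exponent [13]. In (8), the density and its forward outer factor are infinitely differentiable. Yet the backward factor lies in no Hölder or $L_2$-Sobolev class of positive order.

Theorem 8(b) identifies all nonincreasing minorants of the possible functions $p_{\rm b}$; it does not prescribe $p_{\rm b}$ exactly. We do not know the best power of $h$ in Theorem 8(c). For weights that violate (4) and are not convex in $\log h$, the bound (9) holds, but we have not determined the sharp restriction.

## Appendix

### A. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* The function $v$ is analytic and nonzero off the ray $[1,\infty)$. For $|z|\le1$ with $z\ne1$, each fraction $\omega_j/(\omega_j+1-z)$ has positive real part, so $|v|\le1$. Termwise integration gives
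$$\int_{\mathbb T}\log|v|=-8\sum_{j\ge J}\frac{t_j\omega_j}{1+\omega_j}\ge-8\eta .$$
We also have
$$\operatorname{Re}\frac{\omega_j}{\omega_j+1-z}\ge\frac23\quad\text{if }|1-z|\le\omega_j/2.\tag{10}$$
Hence $|v|\le e^{-16t_j/3}$ at such points of the closed disc. This proves assertion 2, and also continuity at $1$ with $v(1)=0$.

For assertion 3, fix $j\ge J$ and put $\theta_0=L_j^{-1/2}$ and $s=5t_j\theta_0^2$. Since $t_j\theta_0\le\eta/4$, we have $e^s-1\le2s\le\theta_0$. The set
$$\Sigma=\{\rho e^{i\theta}:\ 1\le\rho\le e^s,\ \theta_0\le|\theta|\le\pi\}$$
is at distance at least $\theta_0/2$ from $[1,\infty)$. So, for $z\in\Sigma$ and every $i\ge J$,
$$\operatorname{Re}\frac1{\omega_i+1-z}\ge-\frac{2s}{\theta_0^2/4}=-40t_j .$$
It follows that $|v|\le e^{320\eta t_j}\le e^{t_j}$ on $\Sigma$. On the two radial sides of $\Sigma$ we have $|1-z|\le2\theta_0\le\omega_j/2$. Using (10) for the $j$th term improves the bound there to $|v|\le e^{-4t_j}$.

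Write $v_k=\frac1{2\pi i}\oint v(z)z^{-k-1}dz$ over the unit circle, and push the arc $|\theta|\ge\theta_0$ across $\Sigma$. There are three contributions.

- The unit arc $|\theta|\le\theta_0$ gives the $k$th Fourier coefficient of a function bounded by $e^{-5t_j}$.
- The radial sides give at most $e^{-4t_j}/k$ in modulus.
- The outer arc gives $e^{-ks}$ times the $k$th Fourier coefficient of a function bounded by $e^{t_j}$.

For $k\ge L_j$ we have $e^{-ks}\le e^{-5t_j}$. Bessel's inequality now yields $\sum_{k\ge L_j}|v_k|^2\le Ce^{-8t_j}$. Since $A(h)\le8t_j$ for $L_j\le h\le L_{j+1}$, assertion 3 follows. ∎

*Proof of Lemma 4.* Let $\nu=\lceil30\pi/\omega_j\rceil$, and consider the Jackson-type kernel
$$\kappa(\theta)=\Big(\frac{\sin(\nu\theta/2)}{\nu\sin(\theta/2)}\Big)^{2t_j}.$$
Its degree is $t_j(\nu-1)\le30\pi t_j/\omega_j\le6\eta L_j\le L_j/4$.

We have $\kappa\ge(2/\pi)^{2t_j}$ for $|\theta|\le\pi/\nu$, and $\kappa\le(\pi/(\nu|\theta|))^{2t_j}$ for $0<|\theta|\le\pi$. Since $\omega_j/6\ge5\pi/\nu$, the fraction of the mass of $\kappa$ outside $|\theta|\le\omega_j/6$ is at most
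$$(\pi/2)^{2t_j}\int_5^\infty x^{-2t_j}dx=\frac5{2t_j-1}\Big(\frac\pi{10}\Big)^{2t_j}\le\delta_j^2 .$$
Normalize $\kappa$ to have mass one, and let $F_j$ be its convolution with the indicator of $|\theta|\le\omega_j/3$. ∎

### B. Proof of Theorem 6

For an $n\times n$ matrix function $X$ on $\mathbb T$ and $\tau>0$, put
$$\mathcal E(X,\tau)=\int_{\mathbb T}\log(|\det X|+\tau).$$
For analytic $X$, write $X^s(z)=X(e^sz)$.

**Lemma 10.**

1. *If $\|X\|_2,\|Y\|_2\le K'$, then*
$$|\mathcal E(X,\tau)-\mathcal E(Y,\tau)|\le\int_{\mathbb T}\log\Big(1+\frac{n(|X|+|Y|)^{n-1}|X-Y|}{\tau}\Big)\le C\Big(\frac{\|X-Y\|_2}{\tau}\Big)^{1/n},$$
*where $C=C(n,K')$. Also, $\mathcal E(X,\tau)\le C$ for $\tau\le1$.*
2. *$\mathcal E(X,\tau)$ is nondecreasing and convex in $\log\tau$.*
3. *If $X$ is a polynomial, then $\mathcal E(X^s,\tau)$ is nondecreasing and convex in $s\in\mathbb R$, and it is at least $\log|\det X(0)|$.*

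*Proof.* Replacing one row at a time and using Hadamard's inequality gives
$$|\det X-\det Y|\le n(|X|+|Y|)^{n-1}|X-Y| .$$
This proves the first inequality in assertion 1. The second follows from $\log(1+x)\le nx^{1/n}$ and Hölder's inequality. Taking $Y=0$ and $\tau=1$ gives the upper bound on $\mathcal E$.

Assertion 2 holds for the integrand pointwise. Assertion 3 holds because $\log(|\det X|+\tau)=\max_{|\zeta|=\tau}\log|\det X+\zeta|$ is subharmonic. ∎

*Step 1: truncation and dilation.* We continue partial sums of $G$ slightly beyond the disc, in the spirit of pseudoanalytic extension [14]. Put
$$P_j=S_{N_j},\qquad s_j=2^j/N_j,\qquad \tau_j=2^{-2^j},\qquad \varepsilon_j=(2/e)^{2^j/n}.$$
By Definition 2, $N_{j+1}\ge2^{1/\beta}N_j$. Hence
$$N_j(s_j-s_{j+1})\ge c_0\,2^j,\qquad c_0=1-2^{1-1/\beta}>0.\tag{11}$$

For $1\le\ell<N_j$ we have $2s_j\ell=\ell A(N_j)/(2N_j)\le A(\ell)/2$. By (2), for every $N\ge1$,
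$$\sum_{\ell\ge N}|G_\ell|^2e^{A(\ell)/2}=e^{A(N)/2}p_{\rm f}(N)+\int_N^\infty p_{\rm f}\,d(e^{A/2})\le2Ke^{-A(N)/2}.$$
Consequently, $\|P_j^s\|_2^2\le3K$ for $s\le s_j$. Moreover,
$$\|G^s-P_j^s\|_2\le Ce^{-2^j}\quad(s\le0),\qquad \|P_{j+1}^{s_{j+1}}-P_j^{s_{j+1}}\|_2\le Ce^{-2^j}.\tag{12}$$
By Lemma 10, exchanging the two functions in either difference changes $\mathcal E(\cdot,\tau_j)$ by at most $C\varepsilon_j$.

*Step 2: the multiplier.* Let $D=\det G$. Fix $j$, and let $O$ be the outer function with
$$|O|=|D|+2\tau_j+|G|^{n-1}|G-P_j|\quad\text{on }\mathbb T .$$
For $|\zeta|=2\tau_j$, the function $(D+\zeta)/O$ belongs to the Smirnov class and is bounded by $1$ on $\mathbb T$. Therefore $|D|+2\tau_j\le|O|$ throughout the disc.

Since $|G^{-1}|_{\rm op}\le|G|^{n-1}/|D|$, the function $\phi=D/O$ satisfies the hypothesis of Lemma 7 with $N=N_j$. Let $b_j$ be the number $b$ in that lemma. This gives the first inequality of the theorem.

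In the disc, $|\phi|$ is the product of $|D|/(|D|+2\tau_j)$ and $(|D|+2\tau_j)/|O|$. Both lie in $[0,1]$. Using $1-x\le-\log x$ twice, we obtain
$$1-|\phi|\le\frac{2\tau_j}{|D|+2\tau_j}+\log\frac{|O|}{|D|+2\tau_j}\le2\log\frac{|O|}{|D|+\tau_j}.$$
Average over $|z|=e^{-1/N_j}$. The mean of $\log|O|$ there equals its mean on $\mathbb T$. By Lemma 10 and (12), that mean is at most $\mathcal E(G,2\tau_j)+C\varepsilon_j$. Hence
$$\tfrac12b_j\le\big[\mathcal E(G,2\tau_j)-\mathcal E(G,\tau_j)\big]+\big[\mathcal E(G,\tau_j)-\mathcal E(G^{-1/N_j},\tau_j)\big]+C\varepsilon_j .\tag{13}$$

*Step 3: telescoping.* Put
$$\mu_j=\mathcal E(G,\tau_j),\qquad \lambda_j=\mathcal E(P_j^{s_j},\tau_j).$$
By (1) and Lemma 10, both sequences lie between $\frac12\log\det\Omega$ and $C$.

Since $\log(\tau_{j-1}/\tau_j)=2^{j-1}\log2$, convexity in $\log\tau$ bounds the first bracket in (13) by $2^{1-j}(\mu_{j-1}-\mu_j)$.

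In the second bracket, replace $G$ by $P_j$, at a cost of $C\varepsilon_j$. Convexity in $s$ then gives
$$\mathcal E(P_j,\tau_j)-\mathcal E(P_j^{-1/N_j},\tau_j)\le\frac{\lambda_j-\mathcal E(P_j^{s_{j+1}},\tau_j)}{N_j(s_j-s_{j+1})}.$$
The numerator is nonnegative. By (12) and monotonicity in $\tau$, it is at most $\lambda_j-\lambda_{j+1}+C\varepsilon_j$. Together with (11), this yields
$$2^jb_j\le4(\mu_{j-1}-\mu_j)+\frac2{c_0}(\lambda_j-\lambda_{j+1})+C2^j\varepsilon_j .$$
The first two terms telescope, and $\sum2^j\varepsilon_j<\infty$. This proves the second inequality of the theorem. ∎

### C. Proof of the main theorem (Theorem 8)

*Part (a).* Since $p_{\rm b}$ is nonincreasing and $A(2N_{j+1})\le2^{j+4}$,
$$\int_1^\infty p_{\rm b}\,dA\le p_{\rm b}(1)A(2N_{j_0})+\sum_{j\ge j_0}2^{j+4}p_{\rm b}(2N_j).\tag{14}$$
Now apply Theorem 6, using $p_{\rm b}(1)\le K$, $p_{\rm f}(N_j)\le Ke^{-2^{j+2}}$ and $\Lambda(b)\le b\,\|\operatorname{tr}\Phi\|_\infty$.

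*Part (b).* The integral condition is necessary by (a). For sufficiency, scale $q$ so that $q\le1$. Apply Proposition 5 with $u=1$, and multiply the process by a constant.

*Part (c).* The slope of the convex function $A(e^t)$ tends to infinity. Otherwise $A(h)=O(\log h)$, and (4) would hold. Thus $h^ae^{-cA(h)}$ eventually decreases to zero for all $a\ge0$ and $c>0$. Applying this with $a+2$ in place of $a$ gives
$$\sum_{\ell\ge k}\ell^ae^{-cA(\ell)}=O\big(k^{a+1}e^{-cA(k)}\big).\tag{15}$$
By (2), $|G_\ell|\le Ce^{-A(\ell)/2}$, so $G$ is infinitely differentiable on the closed disc.

We first count the zeros of $D=\det G$. Each product contributing to its $\ell$th coefficient has a factor of index at least $\ell/n$. Since $A(\ell/n)\ge A(\ell)/n$ for $\ell\ge n$,
$$|D_\ell|\le C\ell^{n-1}e^{-A(\ell)/(2n)}\le C\ell^{-2}e^{-c_1A(\ell)},\qquad c_1=\frac1{4n}.$$
Hence, in the disc, $|D^{(k)}|\le M_k:=C\sup_{x\ge1}x^ke^{-c_1A(x)}$, with $C$ independent of $k$.

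Given $r>1$, let $a\ge0$ be a subgradient of $c_1A(e^t)$ at $t=\log r$, and take $k=\lfloor a\rfloor$. For all $x\ge1$,
$$x^ke^{-c_1A(x)}\le x^ae^{-c_1A(x)}\le r^ae^{-c_1A(r)}.$$
Therefore $T(r)\ge r^k/M_k\ge e^{c_1A(r)}/(Cr)$. Since (4) fails and $D(0)\ne0$, Theorem 1 shows that every zero of $D$ on $\mathbb T$ has finite order. Such zeros are isolated, so their total multiplicity $m$ is finite.

Next we remove these zeros. If $D(\zeta)=0$ with $|\zeta|=1$, choose a constant unitary matrix $U$ such that the first row $\sum r_\ell z^\ell$ of $UG$ vanishes at $\zeta$. Then
$$G=U^*\operatorname{diag}(1-\bar\zeta z,1,\ldots,1)\,G^{[1]},$$
where the first row of $G^{[1]}$ has coefficients $-\sum_{\ell>k}\zeta^{\ell-k}r_\ell$. The order of the zero of the determinant at $\zeta$ drops by one. By (15), the bound on the $k$th coefficient grows by at most a factor $Ck$.

After $m$ such steps we have $G=BH$, where $B$ is a matrix polynomial of degree at most $m$. The function $H$ is continuous and invertible on $\mathbb T$, and $|H_k|=O(k^me^{-A(k)/2})$.

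Let $\xi'_k=H(z)w_k$. Since $\xi=B(z)\xi'$, the future of $\xi$ from time $h$ lies in the future of $\xi'$ from time $h-m$. Since $HH^*\ge cI$,
$$\mathbb E\Big|\sum a_k^*\xi'_k\Big|^2\ge c\sum|a_k|^2$$
for every finite family of vectors $a_k$. The Cauchy–Schwarz inequality therefore gives
$$p_{\rm b}(h)\le C\sum_{k\ge h-m}|\mathbb E\,\xi'_k\xi_0^*|^2 .$$
For $k\ge1$ we have $\mathbb E\,\xi'_k\xi_0^*=\sum_{\ell\ge0}H_{k+\ell}G_\ell^*=O(k^me^{-A(k)/2})$. Apply (15), and note that $A(h-m)\ge A(h)-mA(1)$ for $h\ge m+1$. ∎

### D. Proof of Corollary 9

Take $A(h)=\alpha(2+\log h)$. Then (4) holds and $dA=\alpha\,dh/h$.

*Necessity.* The Cauchy–Schwarz inequality on dyadic blocks gives
$$\sup_{\mathbb T}|S_N|\le|G_0|+C\sum_{1\le2^i<N}2^{i(1-\alpha)/2}.$$
Taking $N=1/b$, we obtain
$$\Lambda(b)\le2b\sup_{\mathbb T}|S_N|^2+2p_{\rm f}(N)\le C\Lambda_\alpha(b).$$
Put $b'_j=\max(b_j,e^{-2^j})$. Since $\Lambda_\alpha(b)\ge b$, Theorem 6 gives
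$$\Lambda_\alpha(q(2N_j))\le p_{\rm b}(2N_j)\le C\Lambda_\alpha(b'_j).$$
The function $\Lambda_\alpha(b)/b^{\min(\alpha,1/2)}$ is nondecreasing on $(0,1]$, so $q(2N_j)\le Cb'_j$. Hence $\sum2^jq(2N_j)<\infty$. As in (14), this implies $\int q\,dA<\infty$.

*Sufficiency.* For $\alpha>1$, use Theorem 8(b). Otherwise use the process (5) with
$$u(z)=(1-z)^{-(1-\alpha)/2}\quad(\alpha<1),\qquad u(z)=\sum_{k\ge0}\frac{z^k}{k+1}=-\frac{\log(1-z)}{z}\quad(\alpha=1).$$
In both cases $|u|$ is bounded away from zero on $\mathbb T$, and $\sum_{k\ge h}|u_k|^2=O(h^{-\alpha})$. By (6), the coefficients of $gu$ of index at least $h$ have $\ell_2$-norm at most
$$\Big(\sum_j\delta_j\Big)\Big(\sum_{k\ge h/2}|u_k|^2\Big)^{1/2}+\|u\|_2\sum_{j:\,L_j>h/2}\delta_j=O(h^{-\alpha/2}).$$
Together with Lemma 3, this gives $p_{\rm f}(h)=O(h^{-\alpha})$.

For $0<|\theta|\le1/6$ we have $|u|^2\ge|\theta|^{\alpha-1}$ in the first case and $|u|\ge\log(1/|\theta|)$ in the second. Thus (7) gives $p_{\rm b}\ge c\Lambda_\alpha(q)$. Multiplying the process by a constant completes the proof. ∎
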